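# Dynamic Smoothing and Localization: An Optimal Rate for Nonsmooth Optimization on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $f(x)+g(Ax)$ over a compact embedded submanifold $\mathcal M$, where $f$ is smooth and $g$ is convex and Lipschitz continuous. Beck and Rosset proved that dynamic smoothing reduces the two stationarity residuals of this problem at the rate $O(k^{-1/3})$. Under the same assumptions, we give a method whose residuals after $k$ proximal evaluations are $O(\sqrt{q/k})$ and $O(q/k)$. The integer $q$ is at most the rank of $A$ and at most the dimension of $\mathcal M$. When $A=I$, it is also at most the *codimension* of $\mathcal M$. The resulting complexity $O(q\varepsilon^{-2})$ has no logarithmic factor and requires no regularity condition. A matching lower bound for deterministic methods shows that neither the exponent of $\varepsilon$ nor the linear dependence on $q$ can be improved in general.

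## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal M}\{F(x):=f(x)+g(Ax)\},\tag{1.1}$$

in which $\mathcal M\subseteq\mathbb R^n$ is a compact embedded submanifold, $f$ is smooth, $A$ is a known matrix, and $g$ is a convex Lipschitz function accessed through its proximal mapping. A point $X\in\mathcal M$ is assessed by the two residuals

$$\|P_X(\nabla f(X)+A^T\xi)\|\quad\text{and}\quad\|y-AX\|,\qquad \xi\in\partial g(y),\tag{1.2}$$

where $P_X$ is the projection onto the tangent space at $X$.

Beck and Rosset [2] apply Riemannian gradient steps to a sequence of smooth approximations of $F$. For any chosen $\nu\in(0,1)$, their Theorem 4.1 bounds the residuals after $k$ steps by $O(k^{(\nu-1)/2})$ and $O(k^{-\nu})$. Both are therefore below $\varepsilon$ after $O(\varepsilon^{-3})$ steps. Other smoothing, augmented Lagrangian and ADMM schemes attain the same order [6, 7, 19, 23]. The manifold proximal gradient method [4] needs $O(\varepsilon^{-2})$ iterations, but each one solves a nonsmooth subproblem on a tangent space. The inexact version of Jiang et al. [11], which accounts for this work, again uses $O(\varepsilon^{-3})$ proximal evaluations.

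Recently, Si, Deng and Huang [20] obtained $O(\varepsilon^{-2})$ for $A=I$ under an additional "normal compatibility" condition on the pair $(\mathcal M,g)$. The pairs they verify do not include the entrywise $\ell_1$ norm on a general Stiefel manifold, which is the sparse PCA model of [2]. For Euclidean composite problems, the dimension-free bound $O(\varepsilon^{-5/2})$ is known [12, 13]. That order is optimal for game stationarity in smooth nonconvex-concave minimax problems [17].

Cutting planes have also been used in nonconvex optimization [10]. For weakly convex functions on $\mathbb R^d$, Davis et al. [5] find Goldstein stationary points with $O(d\varepsilon^{-2})$ oracle calls, up to logarithmic factors. Xu [24] and Zuo et al. [25] apply cutting planes to the duals of subproblems with few constraints. We borrow this idea. However, solving every subproblem from scratch costs a factor $\log(1/\varepsilon)$.

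Our method, *dynamic smoothing and localization on manifolds* (DSLM), writes the subproblem of [4] as a convex problem in

$$q:=\min\big\{\dim\mathcal M,\ \ \operatorname{rank}A,\ \ \operatorname{codim}\mathcal M+\operatorname{rank}(\|A\|^2I-AA^T)\big\}\tag{1.3}$$

variables. It then carries the localization set of a cutting-plane method from one iterate to the next. The set must be enlarged at each move, but the decrease of a merit function pays for the enlargement. The residuals (1.2) become $O(\sqrt{q/k})$ and $O(q/k)$. Thus both limiting rates of [2], for $\nu\to0$ and for $\nu\to1$, hold at once on every instance covered by that paper.

The price is the factor $q$ and more arithmetic between oracle calls. Dimension-free bounds can be smaller when $q$ is large and the accuracy is low. The method also uses values of $g$ and the problem's Lipschitz constants.

Section 3 states the model and constructs the $q$-dimensional problems. Section 4 presents the method and its rate. Section 5 proves the lower bound.

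## 2 Preliminaries and Notations

Vectors carry the Euclidean norm and matrices the spectral norm. We write $a_+=\max\{a,0\}$.

### 2.1 Optimization

Let $g$ be convex and $L_g$-Lipschitz, and let $\mu>0$. The Moreau envelope is $M_g^\mu(z)=\min_y\{g(y)+\frac1{2\mu}\|y-z\|^2\}$, and the minimizer is $y=\operatorname{prox}_{\mu g}(z)$. The envelope is convex and $\frac1\mu$-smooth, and

$$\nabla M_g^\mu(z)=\frac{z-y}{\mu}\in\partial g(y),\qquad \|z-y\|\le\mu L_g,\qquad 0\le g-M_g^\mu\le\frac{\mu L_g^2}{2};\tag{2.1}$$

see [1, Chapters 6 and 10]. We set $M_g^0=g$. A *proximal call* returns $y$ and $g(y)$.

A *cutting rule* assigns a center to a convex body $E$ in a $q$-dimensional space. Given a halfspace whose boundary contains that center, it produces a body that contains the part of $E$ in the halfspace and has volume at most $e^{-\theta}\operatorname{vol}E$. We put $Q=q/\theta$ and use either of two classical rules.

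- **Center of gravity.** Keep the intersection itself. Its volume is at most $(1-1/e)\operatorname{vol}E$ [9], so we may take $Q=3q$.
- **Ellipsoid.** If $E$ is an ellipsoid, keep the smallest ellipsoid containing the intersection [16]. Here $\theta=1/(2q+2)$ and $Q=2q(q+1)$.

The first rule gives the best oracle count, while the second is easy to compute. In both cases $Q\ge3$.

### 2.2 Manifolds

We use a smooth paths set in the sense of [2]. For every $x\in\mathcal M$ and unit vector $v\in T_x\mathcal M$, it provides a smooth path $\gamma_{x,v}:[0,\infty)\to\mathcal M$ with

$$\gamma_{x,v}(0)=x,\qquad\|\gamma_{x,v}'(t)-v\|\le L_\gamma t\quad(t\ge0).$$

Define $R_x(v)=\gamma_{x,v/\|v\|}(\|v\|)$ and $R_x(0)=x$.

**Lemma 2.1.** The second fundamental form of $\mathcal M$ satisfies $\|\mathrm{II}(u,v)\|\le L_\gamma\|u\|\|v\|$. Moreover, if $L_\gamma\|v\|\le\frac18$ and $x'=R_x(v)$, then

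$$\|x'-x-v\|\le\tfrac12L_\gamma\|v\|^2,\qquad\|x'-x\|\le1.1\|v\|,\qquad\|P_{x'}-P_x\|\le1.1L_\gamma\|v\|\le\tfrac16 .$$

*Proof.* For a unit tangent vector $v$, $\mathrm{II}(v,v)$ is the normal component of $\gamma_{x,v}''(0)$, whose norm is at most $L_\gamma$. Polarization gives the first claim.

Integrating the bound on $\gamma'$ gives the first displayed inequality. It also shows that the path from $x$ to $x'$ has length at most $\|v\|+\frac12L_\gamma\|v\|^2\le1.1\|v\|$.

The derivative of $x\mapsto P_x$ in a tangent direction $u$ is $W+W^T$, where $W=\mathrm{II}(u,P_x\,\cdot)$. Since $W$ maps tangent vectors to normal vectors and vanishes on normal vectors, $\|W+W^T\|=\|W\|\le L_\gamma\|u\|$. Integration along the path completes the proof. □

## 3 The Manifold Composite Model

Our standing assumption is that of [2].

**Assumption 1.** The set $\mathcal M\subseteq\mathbb R^n$ is a compact smooth embedded submanifold, $f:\mathbb R^n\to\mathbb R$ is $L_f$-smooth, $g:\mathbb R^m\to\mathbb R$ is convex and $L_g$-Lipschitz, and $A\in\mathbb R^{m\times n}$. Here $L_f,L_g>0$.

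We exclude the trivial cases $A=0$ and $\dim\mathcal M=0$, so $q\ge1$. Fix a smooth paths set, a starting point $x_0\in\mathcal M$, and a bound $U_f\ge\max_{\mathcal M}\|\nabla f\|$. Put

$$G=U_f+\|A\|L_g,\qquad L=16(L_f+L_\gamma G),\qquad\eta_0=G^2/L,\qquad\Delta=F(x_0)-\min_{\mathcal M}F .$$

Lemma 2.1 applies whenever $\|v\|\le2G/L$.

### 3.1 Stationarity

A point $X\in\mathcal M$ is *stationary* if both residuals (1.2) vanish for some $y$ and $\xi\in\partial g(y)$.

**Definition 3.1** ($\varepsilon$-solution). A point $X\in\mathcal M$ is an *$\varepsilon$-solution* if there are $y$ and $\xi\in\partial g(y)$ with

$$\|P_X(\nabla f(X)+A^T\xi)\|\le\varepsilon,\qquad L_g\|y-AX\|\le\varepsilon^2/L,\qquad F(X)\le F(x_0)+\varepsilon^2/L .$$

The last condition prevents a method from making the residuals small by moving uphill. The second condition asks for order $\varepsilon^2$ instead of the customary $\varepsilon$. The bound of [2] guarantees the first two conditions after $O(\varepsilon^{-4})$ steps.

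The stronger second condition yields near-stationarity, the type of guarantee that the Riemannian subgradient method provides in $O(\varepsilon^{-4})$ steps [14].

**Lemma 3.1.** If $X$ is an $\varepsilon$-solution, there are $\hat X\in\mathcal M$ and $\hat\xi\in\partial g(A\hat X)$ with $\|\hat X-X\|\le\varepsilon/L$ and $\|P_{\hat X}(\nabla f(\hat X)+A^T\hat\xi)\|\le5\varepsilon$.

*Proof.* A unit-speed geodesic $c$ from $X$ has $\|c''\|\le L_\gamma$ by Lemma 2.1. The subgradient inequality at $y$ therefore gives, for $0\le s\le2\varepsilon/L$,

$$F(c(s))\ge F(X)-2L_g\|y-AX\|-\varepsilon s-\tfrac12(L_f+L_\gamma G)s^2\ge F(X)-5\varepsilon^2/L .$$

Apply Ekeland's principle [8] on the closed geodesic ball of radius $2\varepsilon/L$ about $X$. It gives a point $\hat X$, within geodesic distance $\varepsilon/L$ of $X$, that minimizes $F+5\varepsilon\operatorname{dist}_{\mathcal M}(\cdot,\hat X)$ on this ball. Hence every $v\in T_{\hat X}\mathcal M$ satisfies

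$$\max_{\hat\xi\in\partial g(A\hat X)}\langle\nabla f(\hat X)+A^T\hat\xi,v\rangle=F'(\hat X;v)\ge-5\varepsilon\|v\|.$$

Minimize over the unit tangent ball and exchange the minimum and the maximum. □

### 3.2 The Tangent Subproblem

Fix $\mu\ge0$ and let $h(z)=M_g^\mu(Az)$. For $x\in\mathcal M$ and $v\in\mathbb R^n$, define

$$\ell_x(v)=f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2,\qquad m_x(v)=\ell_x(v)+h(x+v).$$

Let $v_x$ minimize $m_x$ over $T_x\mathcal M$, and let $\psi_\mu(x)=m_x(v_x)$. This is a smoothed form of the subproblem of [4], and $\psi_\mu$ is an analogue of the forward-backward envelope [18]. We write $\psi$ when $\mu$ is clear.

The function $m_x-\frac L2\|\cdot\|^2$ is convex and $G$-Lipschitz. Therefore

$$\|v_x\|\le G/L,\qquad m_x(P_xv)\le m_x(v)+G\|v-P_xv\|\quad(v\in\mathbb R^n).\tag{3.1}$$

Lemma 2.1 and the smoothness of $f$ give

$$(f+h)(R_x(v))\le m_x(v)\qquad(v\in T_x\mathcal M,\ \|v\|\le2G/L).\tag{3.2}$$

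Together with (2.1), this shows that

$$\min_{\mathcal M}F\le\psi_0(x)\le F(x),\qquad0\le\psi_0(x)-\psi_\mu(x)\le\mu L_g^2/2.\tag{3.3}$$

The next lemma compares the subproblems before and after an inexact step.

**Lemma 3.2.** Let $v\in T_x\mathcal M$ satisfy $\|v-v_x\|\le\|v\|/4$, and let $x'=R_x(v)$. Then:

(a) $\psi(x')\le\psi(x)-\frac L8\|v\|^2$.

(b) There are $\alpha\in[0,L\|v\|^2]$ and $e\in\mathbb R^n$ with $\|e\|\le\frac54L\|v\|$ such that, for all $z$,
$$m_x(z-x)-m_{x'}(z-x')=\alpha+\langle e,z-x'\rangle .$$

(c) For $u\in T_{x'}\mathcal M$, put $a=P_x(x'+u-x)$ and $b=\|x'+u-x-a\|$. Then
$$m_x(a)+3Gb\le m_{x'}(u)+2L\|v\|(\|v\|+\|u\|).$$

(d) $\|v_{x'}\|\le12\|v\|$ and $\psi(x')\ge\psi(x)-26L\|v\|^2$.

*Proof.* We have $\frac34\|v\|\le\|v_x\|\le\frac54\|v\|$. Thus $\|v\|\le2G/L$, and Lemma 2.1 applies.

(a) Let $z=x+v_x$. From $z-x'=(v_x-v)+(x+v-x')$ we get
$$\|z-x'\|\le\tfrac38\|v\|,\qquad\|(I-P_{x'})(z-x')\|\le L_\gamma\|v\|^2.$$
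By (3.1) and two applications of the smoothness of $f$,

$$\begin{aligned}\psi(x')&\le(f+h)(z)+\tfrac{L+L_f}2\|z-x'\|^2+L_\gamma G\|v\|^2\\&\le\psi(x)+\Big[-\tfrac9{32}(L-L_f)+\tfrac9{128}(L+L_f)+L_\gamma G\Big]\|v\|^2 .\end{aligned}$$

The bracket is at most $-\frac{27}{128}L+\frac1{16}L\le-\frac L8$.

(b) The terms $h(z)$ and $\frac L2\|z\|^2$ cancel, so the identity holds with
$$\alpha=\ell_x(x'-x)-f(x'),\qquad e=\nabla f(x)-\nabla f(x')+L(x'-x).$$
The bounds follow from $\|x'-x\|\le1.1\|v\|$ and $L_f\le L/16$.

(c) Lemma 2.1 gives
$$b\le\tfrac12L_\gamma\|v\|^2+1.1L_\gamma\|v\|\|u\|.\tag{3.4}$$
Hence $4Gb\le\frac L2\|v\|(\|v\|+\|u\|)$. By (3.1), $m_x(a)\le m_x(x'+u-x)+Gb$. Now apply (b) with $z=x'+u$.

(d) Take $u=v_{x'}$ in (c). Strong convexity gives
$$\tfrac L2\|a-v_x\|^2\le\psi(x')-\psi(x)+2L\|v\|(\|v\|+\|u\|).\tag{3.5}$$
By (3.4), $b\le\|v\|/16+\|u\|/6$, and so
$$\|a-v_x\|\ge\|u\|-\|x'-x\|-b-\|v_x\|\ge\tfrac56(\|u\|-3\|v\|).$$
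If $\|u\|>12\|v\|$, the square of the right side exceeds $4\|v\|(\|v\|+\|u\|)$, contradicting (3.5) and (a). Thus $\|u\|\le12\|v\|$, and (3.5) gives the second claim. □

### 3.3 Reduction to $q$ Variables

For each $x\in\mathcal M$ we define a $q$-dimensional subspace $H_x$ with orthogonal projection $\Pi_x$, a convex function $\Psi_x:H_x\to\mathbb R$, and a map $V_x$ that recovers a step from a point of $H_x$. We also define an affine map $J:H_{x'}\to H_x$ linking two consecutive iterates. The construction depends on which term attains the minimum in (1.3).

**Primal reduction.** If $q=\dim\mathcal M$, let $H_x=T_x\mathcal M$. If $q=\operatorname{rank}A$, let $H_x=\operatorname{range}A^T$. In both cases $h(x+\Pi_xa)=h(x+a)$ for $a\in T_x\mathcal M$. Define

$$\Psi_x(w)=h(x+w)+\min_{a\in T_x\mathcal M}\{\ell_x(a)+2G\|\Pi_xa-w\|\},\qquad Jw'=\Pi_x(x'-x+w'),$$

and let $V_x(w)$ be the minimizing $a$. The inner minimization does not involve $g$.

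**Dual reduction.** Otherwise, factor $\|A\|^2I-AA^T=BB^T$, where $B$ has $\operatorname{rank}(\|A\|^2I-AA^T)$ columns. Replace $A$ by $[A\ B]$ and $\mathcal M$ by $\mathcal M\times\{0\}$, with $f$ independent of the new variables. This changes neither the constants nor the residuals. We may therefore assume that $AA^T=\|A\|^2I$ and $q=\operatorname{codim}\mathcal M$. Let $H_x=(T_x\mathcal M)^\perp$, define

$$\Psi_x(w)=-\min_{a\in\mathbb R^n}\{m_x(a)+L\langle w,a\rangle\},\qquad Jw'=\Pi_xw',$$

and again let $V_x(w)$ be the minimizer. Then $\nabla\Psi_x(w)=-L\Pi_xV_x(w)$.

To compute $V_x(w)$, put
$$z=x-w-\nabla f(x)/L,\qquad\mu'=\mu+\|A\|^2/L,\qquad y=\operatorname{prox}_{\mu'g}(Az),\qquad\xi=(Az-y)/\mu'.$$
The point $z^+=z-A^T\xi/L$ satisfies $Az^+=y+\mu\xi$, with $\xi\in\partial g(y)$. Hence $h(z^+)=g(y)+\frac\mu2\|\xi\|^2$ and $L(z-z^+)\in\partial h(z^+)$. This inclusion says that $V_x(w)=z^+-x$.

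In either reduction, one proximal call yields $\Psi_x(w)$, a subgradient, and $V_x(w)$. Write

$$S_x(\tau)=\{w\in H_x:\Psi_x(w)\le\min\Psi_x+\tau\}.$$

**Lemma 3.3.** The minimum of $\Psi_x$ is attained. It equals $\psi(x)$ in the primal reduction and $-\psi(x)$ in the dual reduction. For $0<\tau\le2\eta_0$:

(a) $\|V_x(w)-v_x\|^2\le2\tau/L$ for all $w\in S_x(\tau)$;

(b) $S_x(\tau)$ contains a ball of $H_x$ of radius $\tau/(3G)$, and it is contained in $B_x:=\{w\in H_x:\|w\|\le5G/L\}$.

*Proof.* Write $V=V_x(w)$. Once (a) is known, (3.1) gives $\|V\|\le3G/L$ for $w\in S_x(\tau)$.

In the primal reduction, $h$ is $G$-Lipschitz, so every $a\in T_x\mathcal M$ satisfies

$$m_x(V)+G\|\Pi_xV-w\|\le\Psi_x(w)\le m_x(a)+3G\|\Pi_xa-w\|.\tag{3.6}$$

Thus the minimum is $\psi(x)$, attained at $\Pi_xv_x$. For $w\in S_x(\tau)$, the left inequality and strong convexity give (a). They also give $\|\Pi_xV-w\|\le\tau/G\le2G/L$, so $w\in B_x$. The inner ball exists because $\Psi_x$ is $3G$-Lipschitz.

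In the dual reduction, $\langle w,v_x\rangle=0$, so strong convexity gives
$$\psi(x)\ge-\Psi_x(w)+\tfrac L2\|V-v_x\|^2 .$$
The optimality condition for $v_x$ supplies a point $w\in H_x$ with $V=v_x$. This proves the formula for the minimum, and also (a). The optimality condition for $V$ gives $\|w\|\le\|V\|+G/L$, so $S_x(\tau)\subseteq B_x$. Finally, $\Psi_x(w)=m_x^*(-Lw)$ is $L$-smooth. Hence $S_x(\tau)$ contains a ball of radius $\sqrt{2\tau/L}\ge\tau/(3G)$. □

We now show that near-minimizers of the next reduced problem are also near-minimizers of the current one. The loss is independent of $\mu$.

**Lemma 3.4.** In the setting of Lemma 3.2, let $0<\eta\le\eta_0$ and $L\|v\|^2\ge32\eta$. Then

$$J\big(S_{x'}(2\eta)\big)\subseteq S_x\big(55L\|v\|^2\big).$$

Moreover, $J$ is invertible, and $J^{-1}$ multiplies volumes by at most $2^q$.

*Proof.* The linear part of $J$ is the restriction of $\Pi_x$ to $H_{x'}$. Its singular values are at least $5/6$, because $\|\Pi_x-\Pi_{x'}\|\le1/6$. This proves the last claim.

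Let $w'\in S_{x'}(2\eta)$ and $u=V_{x'}(w')$. Lemmas 3.2(d) and 3.3(a) give $\|u\|\le13\|v\|$.

*Primal reduction.* Put $b'=\|\Pi_{x'}u-w'\|$. By (3.6), $m_{x'}(u)+Gb'\le\psi(x')+2\eta$, and in particular $Gb'\le2\eta$. Take $a$ and $b$ from Lemma 3.2(c). Since $\Pi_xu=\Pi_x\Pi_{x'}u$, we have $\|\Pi_xa-Jw'\|\le b+b'$. Therefore

$$\Psi_x(Jw')\le m_x(a)+3G(b+b')\le\psi(x')+6\eta+28L\|v\|^2\le\psi(x)+29L\|v\|^2 .$$

*Dual reduction.* Put $\lambda'=Lw'$ and $\lambda=\Pi_x\lambda'$. Both have norm at most $5G$. By Lemma 2.1,

$$\|\lambda-\lambda'\|\le\tfrac12L\|v\|,\qquad|\langle\lambda,x'-x\rangle|=|\langle\lambda,x'-x-v\rangle|\le\tfrac14L\|v\|^2 .$$

Let $\mathcal L(z)=m_x(z-x)+\langle\lambda,z-x\rangle$, and define $\mathcal L'$ in the same way from $x'$ and $\lambda'$. Lemma 3.2(b) gives
$$\mathcal L(z)\ge\mathcal L'(z)-\tfrac14L\|v\|^2-2L\|v\|\|z-x'\|.$$
The function $\mathcal L'$ is minimized at $x'+u$, so
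$$\mathcal L'(z)\ge\psi(x')-2\eta+\tfrac L2\|z-x'-u\|^2.$$
Use $\|z-x'\|\le13\|v\|+\|z-x'-u\|$ and minimize over $z$. With Lemma 3.2(d), this yields

$$-\Psi_x(Jw')=\min\mathcal L\ge\psi(x')-2\eta-\big(\tfrac14+26+2\big)L\|v\|^2\ge\psi(x)-55L\|v\|^2 .\qquad\square$$

## 4 Dynamic Smoothing and Localization on Manifolds

### 4.1 The Method

The inner procedure is a cutting-plane method that stops when its affine minorants certify the required accuracy. Such certificates are classical; see [15]. The procedure also returns a set for use in the next subproblem.

> **Procedure** $\mathrm{Cut}(\Psi,E,\eta)$
>
> Set $E_1=E$. For $c=1,2,\dots$:
>
> - At the center $w_c$ of $E_c$, compute $\Psi(w_c)$ and $s_c\in\partial\Psi(w_c)$.
> - Set $U_c=\min_{l\le c}\Psi(w_l)$ and $\hat\Psi_c(w)=\max_{l\le c}\{\Psi(w_l)+\langle s_l,w-w_l\rangle\}$. Let $p_c$ minimize $\hat\Psi_c$ over $E$.
> - If $U_c-\hat\Psi_c(p_c)\le\eta$, return the best center $\bar w$ and the set $E^+=2E_c-p_{c-1}$. When $c=1$, take $E^+=E$.
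> - Otherwise, obtain $E_{c+1}$ from the cutting rule with the halfspace $\langle s_c,w-w_c\rangle\le0$.

If $s_c=0$, the stopping test succeeds, so every cut is well defined.

> **Dynamic Smoothing and Localization on Manifolds (DSLM)**
>
> **Input:** data satisfying Assumption 1, a smooth paths set, and a cutting rule.
>
> **Initialization:** $x=x_0$.
>
> **Phase** $i=0,1,2,\dots$: set $\eta=\eta_i:=2^{-i}\eta_0$, $\mu=\eta/L_g^2$ and $E=B_x$.
>
> 1. Compute $(\bar w,E^+)=\mathrm{Cut}(\Psi_x,E,\eta)$ and $v=P_xV_x(\bar w)$.
> 2. If $L\|v\|^2\ge32\eta$, make a *move*: set
> $$x'=R_x(v),\qquad K=55L\|v\|^2/\eta,\qquad E=J^{-1}\big(\bar w+K(E^+-\bar w)\big),$$
> replace $x$ by $x'$, and return to step 1.
> 3. Otherwise, let $\tilde w$ be the point returned by $\mathrm{Cut}(\Psi_x,E^+,\tau)$, where $\tau=4^{-i}\eta/2$. Set $\tilde v=P_xV_x(\tilde w)$ and output
> $$X_i=R_x(\tilde v),\qquad y_i=\operatorname{prox}_{\mu g}(A(x+\tilde v)),\qquad\xi_i=\frac{A(x+\tilde v)-y_i}{\mu}.$$
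> The next phase starts from the current $x$.

Between cuts, the sets undergo only affine maps. Under the ellipsoid rule they therefore remain ellipsoids.

### 4.2 Convergence Analysis

The first lemma shows that a long run of the inner procedure returns a correspondingly small set.

**Lemma 4.1.** If $S_x(2\eta)\subseteq E$, then $\mathrm{Cut}(\Psi_x,E,\eta)$ stops after a finite number $c$ of proximal calls, and:

(a) $\bar w\in S_x(\eta)$;

(b) $\{w:\Psi_x(w)\le\Psi_x(\bar w)+\eta\}\subseteq E^+$, and in particular $S_x(\eta)\subseteq E^+$;

(c) $\operatorname{vol}E^+\le2^qe^{-\theta(c-1)}\operatorname{vol}E$.

*Proof.* Suppose that the test fails at iteration $l$, so that $\hat\Psi_l(p_l)<U_l-\eta$. Let $w\in E$ satisfy $\Psi_x(w)\le U_l+\eta$. The midpoint of $w$ and $p_l$ lies in $E$, and $\hat\Psi_l$ is less than $U_l$ there. This midpoint therefore satisfies all of the first $l$ cuts. Hence

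$$\{w\in E:\Psi_x(w)\le U_l+\eta\}\subseteq2E_{l+1}-p_l.\tag{4.1}$$

The left side contains $S_x(\eta)$, which has positive volume. Since $\operatorname{vol}E_{l+1}\le e^{-\theta l}\operatorname{vol}E$, the procedure stops, and (c) holds.

The set $E$ contains a minimizer of $\Psi_x$, so $\hat\Psi_c(p_c)\le\min\Psi_x$. This proves (a). By (a), the sublevel set in (b) lies in $S_x(2\eta)\subseteq E$, which settles (b) when $c=1$. When $c>1$, use (4.1) with $l=c-1$, together with $U_c\le U_{c-1}$. □

**Lemma 4.2.** Every phase is finite, and each move in phase $i$ decreases $\psi_0$ by at least $L\|v\|^2/10\ge3\eta_i$. If $D_i$ is the total decrease of $\psi_0$ in phase $i$, then that phase makes at most $3Q(D_i/\eta_i+i+2)$ proximal calls.

*Proof.* We first show that $S_x(2\eta)\subseteq E$ whenever step 1 begins. At the start of a phase, this is Lemma 3.3(b).

Suppose that the inclusion holds and that a move follows. Lemmas 4.1(a) and 3.3(a) give
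$$\|v-v_x\|\le\sqrt{2\eta/L}\le\|v\|/4,$$
so Lemmas 3.2 and 3.4 apply. For $w'\in S_{x'}(2\eta)$ we get $\Psi_x(Jw')\le\Psi_x(\bar w)+K\eta$. By convexity and Lemma 4.1(b), the point $\bar w+(Jw'-\bar w)/K$ lies in $E^+$. This says that $w'$ belongs to the new set $E$.

Lemma 4.1 also applies in step 3, because $S_x(2\tau)\subseteq S_x(\eta)\subseteq E^+$.

By Lemma 3.2(a) and (3.3), a move decreases $\psi_0$ by at least $\frac L8\|v\|^2-\frac\eta2\ge\frac L{10}\|v\|^2$. Since $\psi_0$ is bounded below, the phase has finitely many moves $v_1,\dots,v_r$. Put $\beta_j=L\|v_j\|^2/\eta$. Then $\beta_j\ge32$ and $\sum_j\beta_j\le10D_i/\eta$.

Now follow the volume of the localization set through the phase.

- It starts as a ball of radius $5G/L$.
- There are $r+2$ runs of Cut. A run with $c_l$ calls multiplies the volume by at most $2^qe^{-\theta(c_l-1)}$.
- The $j$th move multiplies the volume by at most $(110\beta_j)^q$.
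- The last set contains $S_x(\tau)$, and hence a ball of radius $\tau/(3G)$.

The ratio of the first radius to the last is $30\cdot8^i$. Taking logarithms gives

$$\sum_{l=1}^{r+2}(c_l-1)\le Q\Big[\sum_{j=1}^r\log(220\beta_j)+\log(120\cdot8^i)\Big].$$

The number of calls, including the one for $y_i$, exceeds the left side by $r+3\le Q(r/3+1)$. For $\beta\ge32$ we have $\log(220\beta)+\frac13\le0.3\beta$. Also $1+\log(120\cdot8^i)\le3i+6$. The stated bound follows. □

We can now prove the main result.

**Theorem 4.1.** Let Assumption 1 hold, and let $k_i$ be the number of proximal calls made by DSLM in phases $0,\dots,i$. Then

$$k_i\le3Q\Big(\frac\Delta{\eta_i}+\frac{(i+1)(i+4)}2\Big).\tag{4.2}$$

The output of phase $i$ satisfies $\xi_i\in\partial g(y_i)$ and

(a) $\|P_{X_i}(\nabla f(X_i)+A^T\xi_i)\|^2\le100L\eta_i$;

(b) $\|y_i-AX_i\|\le4\eta_i/L_g$;

(c) $F(X_i)\le F(x_0)+2\eta_i$.

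After any number $k\ge k_0$ of proximal calls, the most recent output satisfies (a)–(c) with

$$\eta_i\le\frac{6Q(\Delta+3G^2/L)}{k}.\tag{4.3}$$

Here $Q=3q$ for the center-of-gravity rule and $Q=2q(q+1)$ for the ellipsoid rule.

*Proof.* By (3.3), $\sum_lD_l\le\Delta$, so Lemma 4.2 gives (4.2). Since $(i+1)(i+4)/2\le3\cdot2^i$, it follows that $k_i\le3Q(\Delta+3\eta_0)/\eta_i$. The most recent output has $k<k_{i+1}$, which gives (4.3).

Consider step 3 of phase $i$, and put $\delta=\sqrt{\eta/L}\le G/L$. The test in step 2 has failed, so
$$\|v_x\|\le(\sqrt{32}+\sqrt2)\delta\le7.1\delta.$$
Lemma 3.3(a) gives $\|\tilde v-v_x\|\le2^{-i}\delta$. Hence $\|\tilde v\|\le\min\{8.1\delta,2G/L\}$.

By (2.1), $\xi_i\in\partial g(y_i)$ and $A^T\xi_i=\nabla h(x+\tilde v)$. The gradient of $h$ has Lipschitz constant $\|A\|^2/\mu\le G^2/\eta=2^iL$. The optimality condition for $v_x$ is $P_x(\nabla f(x)+\nabla h(x+v_x))=-Lv_x$. Therefore

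$$\|P_x(\nabla f(x)+A^T\xi_i)\|\le L\|v_x\|+2^iL\|\tilde v-v_x\|\le8.1L\delta .$$

By Lemma 2.1, replacing $x$ by $X_i$ changes the left side by at most $1.1(L_f+L_\gamma G)\|\tilde v\|\le L\delta$. This proves (a).

Part (b) follows from
$$L_g\|y_i-AX_i\|\le\mu L_g^2+\tfrac12GL_\gamma\|\tilde v\|^2\le4\eta.$$

Finally, $m_x$ is $(1+2^i)L$-smooth and is minimized over $T_x\mathcal M$ at $v_x$. Thus $m_x(\tilde v)\le\psi_\mu(x)+\eta$. By (2.1), (3.2), (3.3) and Lemma 4.2,
$$F(X_i)\le m_x(\tilde v)+\tfrac\eta2\le\psi_0(x)+2\eta\le F(x_0)+2\eta .\qquad\square$$

**Corollary 4.1.** For $0<\varepsilon\le G$, DSLM outputs an $\varepsilon$-solution within

$$600\,Q\,\frac{L\Delta}{\varepsilon^2}+O\Big(Q\log^2\frac{2G}\varepsilon\Big)$$

proximal calls. It evaluates $f$ and $\nabla f$ at no more than $1+67L\Delta/\varepsilon^2$ points, regardless of $q$.

*Proof.* Take the first phase with $\eta_i\le\varepsilon^2/(100L)$. Then $\eta_i>\varepsilon^2/(200L)$. Apply Theorem 4.1, and note that there are at most $\Delta/(3\eta_i)$ moves by Lemma 4.2. □

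**Theorem 4.2.** Every accumulation point $X$ of $\{X_i\}$ is stationary and satisfies $F(X)\le F(x_0)$.

*Proof.* Since $\|\xi_i\|\le L_g$, there is a subsequence along which $X_i\to X$ and $\xi_i\to\xi$. By Theorem 4.1(b), $y_i\to AX$ along this subsequence. The graph of $\partial g$ is closed, so $\xi\in\partial g(AX)$. Now pass to the limit in (a) and (c), using the continuity of $x\mapsto P_x$. □

### 4.3 The Stiefel Manifold

The manifold $\{x\in\mathbb R^{d\times p}:x^Tx=I_p\}$ has codimension $p(p+1)/2$. Its projection-based paths satisfy our requirement with $L_\gamma=\sqrt p+1$ [2, Theorem 4.5].

For $A=I$, Theorem 4.1 therefore holds with $q\le p(p+1)/2$, for every convex Lipschitz regularizer and every $d$. In the sparse PCA setting of [2] with $d=1024$ and $p=8$, this gives $q=36$, although the manifold has dimension $8156$. On a sphere with $A=I$ we have $q=1$, and the cutting rule is bisection. For the robust subspace recovery model of [2], the bound $q\le\dim\mathcal M$ does not depend on the number of data points.

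## 5 A Matching Lower Bound

Consider a deterministic method that knows $\mathcal M$, the paths set, $A$, $x_0$ and the constants, and has unlimited computing power. In one *call* it chooses $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\mu\ge0$. It receives $f(x)$, $\nabla f(x)$, $\hat y=\operatorname{prox}_{\mu g}(y)$ and $g(\hat y)$. For $\mu=0$ we set $\hat y=y$. On spheres, the paths are great circles.

**Theorem 5.1.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $N\ge128$ be a multiple of $4$, let $T$ be an integer with $1\le T\le e^{N/16}$, and let $\rho\ge16\max\{\sqrt T,N^{3/2}\}$. Then there are a sphere $\mathcal M$ of radius $\rho$, a point $x_0\in\mathcal M$, and a matrix $A$ of norm $1$ and rank $2N$, such that every deterministic method making fewer than $NT/4$ calls fails to output an $\varepsilon_0$-solution on some instance with

$$L_f=2,\qquad U_f=2\rho,\qquad L_g=\rho,\qquad\Delta\le2T .$$

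For these instances $L_\gamma=1/\rho$, $L=80$ and $q\le2N$. The lower bound is thus $\Omega(qL\Delta/\varepsilon_0^2)$.

The construction combines a chain of hidden orthogonal directions, in the manner of Carmon et al. [3], with the hidden-sign functions of Nemirovski and Yudin [16]. Passing each link of the chain requires finding a new sign vector. Resisting proximal oracles appear in Woodworth and Srebro [22]. Here we use directions outside the range of $A$ to ensure that a proximal call reveals only one sign.

### 5.1 The Instances

Write
$$x=(t,z,u,x_*)\in\mathbb R^{NT}\times\mathbb R^N\times\mathbb R^N\times\mathbb R,\qquad y=(z,u,r)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^{NT}.$$
Let $\mathcal M=\{\|x\|=\rho\}$, $Ax=(z,u,0)$ and $x_0=(0,0,0,\rho)$. An instance is specified by the following data, for $s\le T$ and $i\le N$:

- orthonormal vectors $a_s\in\mathbb R^{NT}$, for which we write $t_s=\langle a_s,t\rangle$;
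- unit vectors $p_s\in\mathbb R^N$ with $\langle p_s,p_{s'}\rangle\le\frac12$ for $s\ne s'$;
- sign vectors $\sigma_s\in\{\pm1\}^N$, for which we write $u^s=-\sigma_s/\sqrt N$;
- vectors $W_{s,i}\in\mathbb R^{NT}$ of norm at most $8N^{3/2}$.

Define

$$g_0(z,u)=2(\|z\|-1)_++(\sqrt N\|u\|_\infty-1)_+,\qquad g_{s,i}(z,u)=4\langle p_s,z\rangle-3+\sqrt N\sigma_{s,i}u_i,$$

$$g(z,u,r)=\max\Big\{g_0(z,u),\ \max_{s,i}\big[g_{s,i}(z,u)+\langle W_{s,i},r\rangle\big]\Big\}.$$

We call the expression in square brackets the *piece* $(s,i)$. The function $g$ is convex, nonnegative and $\Lambda$-Lipschitz, where $\Lambda=16N^{3/2}\le\rho$. Note that

$$\langle p_s,z\rangle\le\|z\|/2\quad\Longrightarrow\quad g_{s,i}(z,u)\le g_0(z,u).\tag{5.1}$$

Define $\varphi$ by $\varphi(0)=0$, $\varphi'(a)=-|a|$ for $a\le1$, and $\varphi'(a)=a-2$ for $a\ge1$. Then
$$|\varphi'(a)|=\operatorname{dist}(a,\{0,2\}),\qquad\varphi(a)\ge\max\{-1,\ a^2/4-3\}.$$
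Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Fix also a smooth compactly supported function $\Gamma$ with $\Gamma(a)=a$ on $[-2,2]$. Let $Z_s=\{t:t_1=\dots=t_{s-1}=2,\ t_s=0\}$, and put

$$\Phi(t)=\tfrac12\|t\|^2+\sum_{s=1}^T\big(\varphi(t_s)-\tfrac12t_s^2\big),$$

$$\Theta(t,z,u)=\sum_{s=1}^T\chi(\operatorname{dist}(t,Z_s))\Big[\Gamma(\langle p_s,z\rangle)+t_s\,\chi(\|u-u^s\|)\Big].$$

The affine spaces $Z_s$ are at distance at least $2$ from each other. The summands of $\Theta$ therefore have disjoint supports, and $|t_s|\le\frac12$ on the support of the $s$th summand. Hence an absolute constant $C_0\ge1$ bounds $|\Theta|$, $\|\nabla\Theta\|$, $\|\nabla^2\Theta\|$ and $|\chi'|$. Set $\beta=1/(10C_0)$, $\varepsilon_0=\beta/300$, and

$$f(x)=\Phi(t)+\tfrac12\big(\|(z,u)\|-4\big)_+^2-\beta\,\Theta(t,z,u).$$

The first two terms are $1$-smooth, act on separate variables, and have zero gradient at the origin. Thus $f$ is $2$-smooth and $\|\nabla f\|\le2\rho$ on $\mathcal M$. Moreover, $F(x_0)=0$ and

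$$F(x)\ge\max\big\{-T-1,\ \tfrac14\|(t,z,u)\|^2-3T-9\big\}.\tag{5.2}$$

In particular, $\Delta\le2T$.

**Lemma 5.1.** No point $X=(t,z,u,x_*)\in\mathcal M$ with $t_T=0$ is an $\varepsilon_0$-solution.

*Proof.* Suppose that $X$ is one, with associated $y$ and $\xi$, and write $\varepsilon=\varepsilon_0$. Then $\Lambda\|y-AX\|\le\varepsilon$ and $F(X)\le T$. By (5.2), $\|(t,z,u)\|\le\rho/2$. The vector $\zeta=\nabla f(X)+A^T\xi$ has last coordinate zero, so $\|P_X\zeta\|^2\ge\frac34\|\zeta\|^2$. Hence $\|\zeta\|\le2\varepsilon$.

The $t$-block of $\zeta$ gives $\|\nabla\Phi(t)\|\le\frac1{10}+2\varepsilon<\frac14$. Let $s$ be the first index with $t_s\le1$; it exists because $t_T=0$. Then
$$\operatorname{dist}(t,Z_s)^2=\sum_{l\le s}\varphi'(t_l)^2<\tfrac1{16}.$$
Near $X$ we therefore have $\Theta=\Gamma(\langle p_s,z\rangle)+t_s\chi(\|u-u^s\|)$. Differentiating $f$ along $a_s$ gives

$$|t_s|+\beta\,\chi(\|u-u^s\|)\le2\varepsilon.\tag{5.3}$$

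We will contradict (5.3) by showing that $u$ is close to $u^s$. Put $\omega=(z,u)$, $\omega^s=(p_s,u^s)$ and $H=g(\omega,0)\ge0$. We have $g_0(\omega^s)=g_{s,i}(\omega^s)=0$, so (5.1) gives $g(\omega^s,0)=0$. The subgradient inequality at $y$ now yields
$$H\le\langle\xi,(\omega-\omega^s,0)\rangle+2\varepsilon.$$
Since $\|\omega^s\|<4$, the gradient of $\frac12(\|\omega\|-4)_+^2$ has a nonnegative inner product with $\omega-\omega^s$. Consequently,

$$H\le\beta\langle\nabla_\omega\Theta,\omega-\omega^s\rangle+2\varepsilon\|\omega-\omega^s\|+2\varepsilon.\tag{5.4}$$

From $g_0(\omega)\le H$ we get
$$\|z\|\le1+H/2,\qquad\sqrt N\|u\|_\infty\le1+H,\qquad\|\omega-\omega^s\|\le4+3H/2.$$
Since $\beta\|\nabla\Theta\|\le\frac1{10}$, inequality (5.4) forces $H\le1$. It follows that $\|\omega-\omega^s\|\le6$ and $\nabla_z\Theta=p_s$. By (5.3), $\beta\|\nabla_u\Theta\|\le\varepsilon/5$. Substituting these facts into (5.4) gives

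$$0\le H\le\beta(\langle p_s,z\rangle-1)+16\varepsilon .$$

Thus $1-\langle p_s,z\rangle\le16\varepsilon/\beta$. Since $\langle p_s,z\rangle-1\le H/2$, we also get $H\le17\varepsilon$. For every $i$, the inequalities $g_0(\omega)\le H$ and $g_{s,i}(\omega)\le H$ now give

$$-H\le1+\sqrt N\sigma_{s,i}u_i\le H+4(1-\langle p_s,z\rangle)\le66\varepsilon/\beta .$$

Hence $\|u-u^s\|\le66\varepsilon/\beta<\frac14$. Then (5.3) implies $\beta\le2\varepsilon$, which is false. □

### 5.2 The Resisting Oracle

*Proof of Theorem 5.1.* Pad the run to exactly $NT/4$ calls, the last of which queries $f$ at the output point. Divide the calls into $T$ stages of $N/4$ calls each. We choose the data while the method runs.

*Start of stage $s$.* Choose a unit vector $p_s$ such that $\langle p_s,z\rangle\le\|z\|/2$ whenever $z$ is an earlier $p_{s'}$ or the $z$-block of a proximal point already returned. By Hoeffding's inequality [21], a uniformly random element of $\{\pm N^{-1/2}\}^N$ violates each requirement with probability at most $e^{-N/8}$. A valid choice exists because $(N/4+1)Te^{-N/8}<1$.

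*The $k$th call of stage $s$.* Let the query be $(x,y,\mu)$. Let $g^-$ be the maximum of $g_0$ and the pieces defined so far, and put
$$y^\circ=(z^\circ,u^\circ,r^\circ)=\operatorname{prox}_{\mu g^-}(y).$$
Choose a unit vector $e_{s,k}\in\mathbb R^{NT}$ orthogonal to all earlier such vectors and to the $r$-blocks of all queries so far, including this one. Among the indices not yet used in this stage, let $i$ maximize $|u_i^\circ|$. Choose $\sigma_{s,i}$ so that $\sigma_{s,i}u^\circ_i=|u^\circ_i|$, and set

$$W_{s,i}=8N\,(2e_{s,1}+\dots+2e_{s,k-1}+e_{s,k}).$$

Let $g^+$ be the maximum of $g^-$ and the piece $(s,i)$. Return $\hat y=\operatorname{prox}_{\mu g^+}(y)$ and $g^+(\hat y)$.

For $f$, return the value and gradient of the function obtained by replacing $t_s,\dots,t_T$ by $0$ in the formulas above and keeping only the first $s$ summands of $\Theta$. Here $\operatorname{dist}(t,Z_s)^2$ becomes $\sum_{l<s}(t_l-2)^2$. This function involves only data already chosen.

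*End of stage $s$.* For the $3N/4$ unused indices $j$, set $W_{s,j}=16N\sum_{k\le N/4}e_{s,k}$. All the vectors $W_{s,i}$ then have norm at most $8N^{3/2}$.

Choose the remaining signs so that $\|u-u^s\|>\frac12$ for the $u$-block of each point $x$ queried in this stage. To see that this is possible, fix one such $u$. Any two sign vectors that violate its requirement differ in at most $N/4$ places. By Hoeffding's inequality, $3N/4$ random signs differ from a fixed pattern in at most $N/4$ places with probability at most $e^{-N/24}$. A valid choice exists because $(N/4)e^{-N/24}<1$.

Finally, choose a unit vector $a_s$ orthogonal to $a_1,\dots,a_{s-1}$ and to the $t$-blocks of all queries so far. The dimension $NT$ suffices for all the orthogonality requirements.

*Consistency for $f$.* A point queried in stage $s$ has $t_l=0$ for $l\ge s$. For these $l$, the functions $t_l^2$ and $\varphi(t_l)$ vanish there together with their gradients. The factor $\chi(\|u-u^s\|)$ vanishes near the point, and so do the summands of $\Theta$ with index above $s$. The answer therefore agrees with the final $f$.

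*Consistency for $g$.* Consider the call described above, and write $\hat y=(\hat z,\hat u,\hat r)$. The final $g$ dominates $g^+$. It suffices to show that $g(\hat y)=g^+(\hat y)$, since $\hat y$ then also solves the proximal problem for $g$.

The vector $\hat r$ lies in the span of the query's $r$-block and the vectors $e$ chosen so far. It is therefore orthogonal to all later vectors $e$. By (5.1) and the choice of the later $p_{s'}$, the pieces of later stages do not exceed $g_0$ at $\hat y$.

Now let $(s,j)$ be a later piece of the same stage. Its value at $\hat y$, minus that of the piece $(s,i)$, is

$$(g_{s,j}-g_{s,i})(\hat z,\hat u)+8N\langle e_{s,k},\hat r\rangle.\tag{5.5}$$

Put $e=(0,0,e_{s,k})$, and write the gradient of the piece $(s,i)$ as $b+8Ne$, with $b\perp e$. The optimality condition for $\hat y$ gives $\lambda\in[0,1]$ and $\xi\in\partial g^-(\hat y)$ such that

$$y-\hat y=\mu\big[(1-\lambda)\xi+\lambda(b+8Ne)\big].$$

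The function $g^-$ is constant along $e$, and $y\perp e$. Hence $\langle e,\hat y\rangle=-8N\mu\lambda$.

The point $\tilde y=\hat y+8N\mu\lambda e$ satisfies $\xi\in\partial g^-(\tilde y)$ and $\tilde y+\mu\xi=y+\mu\lambda(\xi-b)$. Thus
$$\tilde y=\operatorname{prox}_{\mu g^-}\big(y+\mu\lambda(\xi-b)\big).$$
Nonexpansiveness of the proximal mapping gives $\|\tilde y-y^\circ\|\le2\Lambda\mu\lambda$.

The function $g_{s,j}-g_{s,i}$ is $2\sqrt N$-Lipschitz. By the choice of $i$, it is nonpositive at $(z^\circ,u^\circ)$. Since $\tilde y$ and $\hat y$ have the same $z$- and $u$-blocks, (5.5) is at most
$$\mu\lambda\,\big(4\sqrt N\Lambda-64N^2\big)=0 .$$

All answers are therefore correct for the final instance. The output point has $t_T=0$, and Lemma 5.1 completes the proof. □

**Corollary 5.1.** There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, and let $\bar q$ be an integer with $C\log(1/\varepsilon)\le\bar q\le c\,\varepsilon^{-2/3}$. Consider the instances of (1.1) on unit spheres with $L_f=U_f=2$, $L_g=\|A\|=1$, $\Delta\le1$ and $q\le\bar q$. The deterministic oracle complexity of finding an $\varepsilon$-solution on this class is $\Theta(\bar q\,\varepsilon^{-2})$.

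*Proof.* The upper bound is Corollary 4.1 with the center-of-gravity rule.

For the lower bound, take $\rho=\varepsilon_0/\varepsilon$, $T=\lfloor\rho^2/256\rfloor$ and $N=4\lfloor\bar q/8\rfloor$. For suitable $c$ and $C$, these satisfy the hypotheses of Theorem 5.1. Replace $f$ and $g$ by $\rho^{-2}f(\rho\,\cdot)$ and $\rho^{-2}g(\rho\,\cdot)$. The rescaled instances belong to the stated class. Their oracle calls correspond to calls for the original instances, and their $\varepsilon$-solutions correspond to $\varepsilon_0$-solutions. □

**Remark 5.1.** Taking $\bar q$ of order $\log(1/\varepsilon)$ shows that no deterministic bound $\operatorname{poly}(q)\,\varepsilon^{-a}$ with $a<2$ is possible. The hard instances have a matrix of low rank and a manifold of high dimension. We have not proved that linear dependence is necessary for each of the other two terms of (1.3) separately, or for randomized methods.
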